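\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\inn}[2]{\left\langle #1,\, #2\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\title{A Short Proof that Dual Averaging Converges\\ on Nonconvex Smooth Stochastic Problems}
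\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Stochastic Gradient Descent (SGD) and Stochastic Dual Averaging (SDA) both drive the average squared gradient norm of a smooth non-convex function to zero at the rate $\mathcal{O}(1/T+\sigma\log T/\sqrt{T})$. For SGD, the proof takes a few lines. For SDA, the result is a recent theorem of Liu, Saad, Kot{\l}owski and Orabona, whose proof passes through a sequence of regularized objectives and then converts their gradients back to those of the original function. In this paper, we give a direct proof. The SDA step is an SGD step with a bias, and the Cauchy--Schwarz inequality shows that the cost of this bias is covered by a term that the usual SGD analysis throws away. We recover the theorem with the same assumptions and step sizes, and with a slightly smaller bound.
\end{abstract}

\section{Introduction}
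\label{sec:intro}

A first-order method with decreasing step sizes has to decide how to weigh the gradients $\bg_1,\dots,\bg_t$ that it has seen. Stochastic Gradient Descent (SGD) and Stochastic Dual Averaging (SDA) make the two natural choices. Starting from the origin, they move to
\[
\bx^{\mathrm{SGD}}_{t+1}=-\sum_{i=1}^t\eta_i\,\bg_i,
\qquad
\bx^{\mathrm{SDA}}_{t+1}=-\eta_t\sum_{i=1}^t\bg_i~.
\]
Every decrease of the step size thus pulls the SDA iterate towards the origin, and this pull may point uphill. \citet{LiuSKO26} proved that SDA nevertheless attains the rate of SGD on smooth non-convex functions, with no assumption that the iterates stay bounded. To do so, they absorb the pull into an objective that changes at every round.

Since the two methods end up with the same rate, it is natural to ask whether they can also share a proof.

\paragraph{Our contribution.}
We show that the usual proof for SGD needs only one additional estimate to cover SDA. Let $G_t$ be $\sigma^2$ plus the sum of the first $t$ expected squared gradient norms, and suppose for the moment that the noise has variance at most $\sigma^2$. By Cauchy--Schwarz, lowering the step size from $\eta_{t-1}$ to $\eta_t$ costs at most $(\eta_{t-1}-\eta_t)G_{t-1}$ in the descent inequality for $2f$. This is exactly what the same change of step size removes from $\eta_{t-1}G_{t-1}$, so the quantity that we want to bound telescopes. With a small correction to the weights for multiplicative noise, this proves the main theorem of \citet[Theorem~4.3]{LiuSKO26} in full, explicit constants included. The argument uses no auxiliary objectives and no external results, and it asks for a single inequality between consecutive step sizes.

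\paragraph{Organization of the paper.}
Section~\ref{sec:related} reviews earlier work and the ideas that we borrow from it, and Section~\ref{sec:setup} lists the assumptions. Section~\ref{sec:main} gives the argument and states the theorem. Section~\ref{sec:conclusion} concludes. The two short calculations that depend on the particular step sizes are in Appendix~\ref{sec:appendix}.

\section{Related work}
\label{sec:related}

Dual averaging is due to \citet{Nesterov09}, and \citet{Xiao10} developed it for regularized stochastic problems. Both papers assume convexity. For smooth non-convex functions, the standard analysis of SGD is that of \citet{GhadimiL13}; see \citet{BottouCN18} for noise that grows with the gradient.

Fewer results concern dual averaging without convexity. \citet{JelassiD20} observed that SDA is SGD with a decaying $\ell_2$ penalty, and analyzed a reweighted variant under a boundedness assumption. \citet{LiuWYSJ22} obtained rates for deterministic dual averaging with a constant step size. The closest work is \citet{LiuSKO26}, which builds on the observation of Jelassi and Defazio and contains the only earlier proof of the theorem that we know of. We compare the two proofs in Remark~\ref{rem:comparison}. More recently, \citet{HuS26} reduced non-convex stochastic optimization to static regret minimization. Their online learner selects a preconditioner, so the resulting method is different from SDA.

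Three of our ingredients are known. The form \eqref{eq:biased} of the update appears in the analysis of adaptive step sizes in \citet[Section~6]{LiuSKO26}, where the extra term leads to a bound that depends on the norms of the iterates. The descent inequality for biased gradients is standard \citep[see, e.g.,][Lemma~2]{AjalloeianS20}, although the hypothesis used there, which bounds the bias in terms of the current gradient, does not fit SDA. Finally, the function value plus a constant multiple of the accumulated squared gradient norms is a known potential for gradient descent \citep[Section~2.1]{DiakonikolasW21}. What we add is that this potential absorbs the bias of SDA once the multiple is allowed to decrease with the step size.

\section{Problem Set-up}
\label{sec:setup}

We want to find a point where $f\colon\R^d\to\R$ has a small gradient in the Euclidean norm. At round $t$, an oracle returns an estimate $\bg_t$ of $\nabla_t:=\nabla f(\bx_t)$, with noise $\bxi_t:=\bg_t-\nabla_t$. Given deterministic step sizes $\eta_t>0$, SDA starts from $\bx_1=\bzero$ and sets
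\[
\bx_{t+1}=-\eta_t\btheta_t,\qquad \btheta_t:=\sum_{i=1}^t\bg_i,\qquad t\ge1~.
\]
Let $\F_t$ be the $\sigma$-algebra generated by $\bg_1,\dots,\bg_{t-1}$. Our assumptions are those of \citet{LiuSKO26}, with the two conditions on the oracle written along the trajectory.

\begin{assumption}[$L$-smoothness]
$f$ is differentiable and, for some $L>0$,
\begin{equation}\label{eq:A1}
f(\by)\le f(\bx)+\inn{\nabla f(\bx)}{\by-\bx}+\frac L2\norm{\by-\bx}^2,\qquad\forall\,\bx,\by\in\R^d~.\tag{A1}
\end{equation}
\end{assumption}

\begin{assumption}[Lower boundedness]
The initial gap is finite:
\begin{equation}\label{eq:A2}
\Delta:=f(\bzero)-f^*<\infty,\qquad\text{where } f^*:=\inf_{\bx\in\R^d}f(\bx)~.\tag{A2}
\end{equation}
\end{assumption}

\begin{assumption}[Unbiased estimator]
For every $t\ge1$,
\begin{equation}\label{eq:A3}
\E[\bxi_t\mid\F_t]=\bzero~.\tag{A3}
\end{equation}
\end{assumption}

\begin{assumption}[Strong growth with additive noise]
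For some $\rho,\sigma\ge0$ and every $t\ge1$,
\begin{equation}\label{eq:A4}
\E\bigl[\norm{\bxi_t}^2\mid\F_t\bigr]\le\rho\norm{\nabla_t}^2+\sigma^2~.\tag{A4}
\end{equation}
\end{assumption}

All the expectations below are finite. Indeed, \eqref{eq:A1} with $\by=\bx-\nabla f(\bx)/L$ gives $\norm{\nabla f(\bx)}^2\le2L(f(\bx)-f^*)$, and \eqref{eq:A1} at the origin shows that the right-hand side grows at most quadratically. Hence, by \eqref{eq:A4} and induction, $\bx_t$, $\nabla_t$ and $\bxi_t$ are square integrable, and $f(\bx_t)$ is integrable.

\section{A direct bound in expectation under strong growth}
\label{sec:main}

Our goal in this section is to bound the average squared gradient norm of SDA with the step sizes of \citet{LiuSKO26}, namely
\begin{equation}\label{eq:eta}
\eta_t=\frac{1}{L(1+\rho)(1+\rho+\alpha\sqrt t)},\qquad
\alpha=\min\left\{\frac{\sigma}{L(1+\rho)},\,1\right\}~.
\end{equation}
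We first treat general step sizes, and then specialize to \eqref{eq:eta}.

\paragraph{Main Challenge.}
Set $\eta_0:=\eta_1$ and $\btheta_0:=\bzero$. Subtracting $\bx_t=-\eta_{t-1}\btheta_{t-1}$ from $\bx_{t+1}=-\eta_t(\btheta_{t-1}+\bg_t)$ gives
\begin{equation}\label{eq:biased}
\bx_{t+1}=\bx_t-\eta_t(\nabla_t+\bb_t+\bxi_t),\qquad
\bb_t:=\Bigl(1-\frac{\eta_{t-1}}{\eta_t}\Bigr)\btheta_{t-1}~.
\end{equation}
This is an SGD step with an $\F_t$-measurable bias $\bb_t$. The bias can be large when $\nabla_t$ is small, so the progress made at round $t$ need not compensate for it.

\paragraph{Paying for the Bias with Past Gradients.}
Define the weights
\[
c_t:=\eta_t-L\rho\,\eta_t^2~.
\]
The usual analysis of SGD shows that $\sum_{t\le T}c_t\,\E\norm{\nabla_t}^2\le2\Delta+L\sigma^2\sum_{t\le T}\eta_t^2$. To get a uniform average, one then lowers every weight to $c_T$. The amount discarded in this last step turns out to cover the bias of SDA, up to an additive $\sigma^2\eta_1$.

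\begin{proposition}\label{prop:main}
Assume \eqref{eq:A1}--\eqref{eq:A4}. Suppose that $1/L\ge\eta_1\ge\eta_2\ge\dots>0$ and
\begin{equation}\label{eq:slow}
2(t+\rho)\Bigl(\frac1{\eta_{t+1}}-\frac1{\eta_t}\Bigr)\le\frac1{\eta_t}-2L\rho,\qquad\forall\,t\ge1~.
\end{equation}
Then, for every $T\ge1$, the iterates of SDA satisfy
\[
c_T\sum_{t=1}^T\E\norm{\nabla_t}^2\le2\Delta+\sigma^2\eta_1+L\sigma^2\sum_{t=1}^T\eta_t^2~.
\]
\end{proposition}

\begin{proof}
For $t\ge0$, let $G_t:=\sigma^2+\sum_{i=1}^t\E\norm{\nabla_i}^2$. Applying \eqref{eq:A1} to the step \eqref{eq:biased} and using \eqref{eq:A3}, we get
\begin{align}
2\,\E[f(\bx_{t+1})-f(\bx_t)]
&\le\E\Bigl[-2\eta_t\inn{\nabla_t}{\nabla_t+\bb_t}+L\eta_t^2\norm{\nabla_t+\bb_t}^2+L\eta_t^2\norm{\bxi_t}^2\Bigr]\nonumber\\
&\le\E\Bigl[-\eta_t\norm{\nabla_t}^2+\eta_t\norm{\bb_t}^2+L\eta_t^2\norm{\bxi_t}^2\Bigr]\nonumber\\
&\le-c_t(G_t-G_{t-1})+\eta_t\,\E\norm{\bb_t}^2+L\sigma^2\eta_t^2~.\label{eq:descent}
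\end{align}
In the second line we used $L\eta_t^2\le\eta_t$ and expanded the square, and in the third we used \eqref{eq:A4}.

To bound the bias, split $\btheta_t$ into $\sum_{i\le t}\nabla_i$ and $\sum_{i\le t}\bxi_i$. We apply Cauchy--Schwarz to the first sum, while the terms of the second are uncorrelated by \eqref{eq:A3}. Together with \eqref{eq:A4}, this yields
\[
\E\norm{\btheta_t}^2\le2t\sum_{i=1}^t\E\norm{\nabla_i}^2+2\sum_{i=1}^t\E\norm{\bxi_i}^2\le2(t+\rho)\,G_t~.
\]
Hence, for $t\ge1$, condition \eqref{eq:slow} gives
\begin{align*}
\eta_{t+1}\,\E\norm{\bb_{t+1}}^2
&=(\eta_t-\eta_{t+1})\,\eta_t\Bigl(\frac1{\eta_{t+1}}-\frac1{\eta_t}\Bigr)\E\norm{\btheta_t}^2\\
&\le(\eta_t-\eta_{t+1})(1-2L\rho\,\eta_t)\,G_t
\;\le\;(c_t-c_{t+1})\,G_t~,
\end{align*}
where the last step holds because $c_t-c_{t+1}=(\eta_t-\eta_{t+1})\bigl(1-L\rho(\eta_t+\eta_{t+1})\bigr)$. The same bound is true for $t=0$, as both sides vanish. Substituting it in \eqref{eq:descent}, we obtain, for all $t\ge1$,
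\[
2\,\E[f(\bx_{t+1})-f(\bx_t)]\le c_{t-1}G_{t-1}-c_tG_t+L\sigma^2\eta_t^2~.
\]
Summing over $t$ and using \eqref{eq:A2} gives $c_TG_T\le2\Delta+c_0\sigma^2+L\sigma^2\sum_{t\le T}\eta_t^2$. The claim follows, since $c_0\le\eta_1$, and $c_T>0$ because \eqref{eq:slow} forces $2L\rho\,\eta_T\le1$.
\end{proof}

For $\rho=0$, condition \eqref{eq:slow} reads $\eta_t/\eta_{t+1}\le1+\frac1{2t}$, which allows the step sizes to decay like $1/\sqrt t$. The next lemma, proved in Appendix~\ref{sec:proof_lemma}, verifies the condition for the schedule \eqref{eq:eta} and every $\rho$.

\begin{lemma}\label{lem:steps}
The step sizes \eqref{eq:eta} are non-increasing, are at most $1/L$, and satisfy \eqref{eq:slow}.
\end{lemma}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:A1}--\eqref{eq:A4}, and let $M:=\max\bigl\{\frac{\sigma^2}{L(1+\rho)},\,L(1+\rho)\bigr\}$. For every $T\ge1$, SDA with the step sizes \eqref{eq:eta} satisfies
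\[
\frac1T\sum_{t=1}^T\E\norm{\nabla f(\bx_t)}^2
\le\Bigl(\frac83\,\Delta+4M\log(1+\alpha\sqrt T)\Bigr)\frac{L(1+\rho)^2+\sigma\sqrt T}{T}~.
\]
\end{theorem}

\begin{proof}[Proof sketch]
By Lemma~\ref{lem:steps}, Proposition~\ref{prop:main} applies. On its left-hand side, $c_T\ge\frac34\eta_T$. On its right-hand side, the two noise terms add up to at most $3M\log(1+\alpha\sqrt T)$. It remains to divide by $\frac34\eta_TT$. The full calculation is in Appendix~\ref{sec:proof_theorem}.
\end{proof}

Theorem~4.3 of \citet{LiuSKO26} is the same inequality with $10\Delta$ in place of $\frac83\Delta$, and with the sum $\frac{\sigma^2}{L(1+\rho)}+L(1+\rho)$ in place of the maximum $M$. It therefore follows from Theorem~\ref{thm:main}. In particular, the step sizes do not depend on $T$, and the rate is $\mathcal{O}(1/T)$ when $\sigma=0$.

\begin{remark}[Comparison with \citet{LiuSKO26}]\label{rem:comparison}
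The earlier proof applies the descent inequality to the surrogates $f_t=f+\frac{\gamma_t}2\norm{\cdot}^2$, where $\gamma_t=1/\eta_t-1/\eta_{t-1}$. Returning from $\nabla f_t$ to $\nabla f$ costs a multiple of $\norm{\bx_t}^2$, which is cancelled against the drift $f_{t-1}-f_t$ by means of
\begin{equation}\label{eq:second}
\gamma_{t-1}-\gamma_t\ge\eta_t\gamma_t^2~.
\end{equation}
This calls for a sharp estimate of the second differences of $1/\eta_t$. Three more step-size inequalities handle the varying smoothness constants $L+\gamma_t$, and the first iterate is treated separately. In our proof, $\nabla f$ is present from the first line and the smoothness constant is always $L$. All rounds are treated alike, and the first-difference condition \eqref{eq:slow} replaces the four inequalities.

Inequality \eqref{eq:second} is not used implicitly either, since Proposition~\ref{prop:main} covers schedules that violate it. Take $\rho=0$, $0<\sigma\le L/\sqrt2$ and $\eta_t=\min\{1/L,\,1/(\sigma\sqrt t)\}$. Then $\eta_t/\eta_{t+1}\le\sqrt{1+1/t}\le1+\frac1{2t}$, so \eqref{eq:slow} holds. However, $\gamma_2=0$, so \eqref{eq:second} fails at the first $t>2$ with $\gamma_t>0$.
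\end{remark}

\section{Conclusion, Limitations and Future Work}
\label{sec:conclusion}

We have derived the convergence of SDA on smooth non-convex problems from the descent inequality for $f$ and a Cauchy--Schwarz bound on the sum of past gradients. For every schedule covered by Proposition~\ref{prop:main}, SDA obeys the usual SGD bound on the uniform average of the squared gradient norms, with $2\Delta$ increased to $2\Delta+\sigma^2\eta_1$.

\paragraph{Limitations and Future Work.}
We have treated the main, in-expectation theorem of \citet{LiuSKO26}, and make no claim about their high-probability and adaptive results. Our argument spends the gap between the weights $c_t$ and $c_T$, so it bounds the uniform average that appears in the theorem and does not give the same bound for the weighted sum. It also needs deterministic step sizes. AdaGrad step sizes are random, and one large gradient can make them violate \eqref{eq:slow}. It would be interesting to know whether an averaged form of this condition is enough to handle them.

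\appendix
\section{Appendix}
\label{sec:appendix}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof_theorem}

\begin{proof}
Let $K:=L(1+\rho)\ge L$ and $\ell:=\log(1+\alpha\sqrt T)$. The definitions give $\sigma^2=\alpha^2KM$ and $1/\eta_t\ge K(1+\alpha\sqrt t)$. Since $0\le\alpha\le1$, it follows that
\begin{align*}
\sigma^2\eta_1&\le\frac{M\alpha^2}{1+\alpha}\le M\log(1+\alpha)\le M\ell~,\\
L\sigma^2\sum_{t=1}^T\eta_t^2&\le M\sum_{t=1}^T\frac{\alpha^2}{1+\alpha^2t}\le M\int_0^T\frac{\alpha^2\,ds}{1+\alpha^2s}=M\log(1+\alpha^2T)\le2M\ell~.
\end{align*}
Moreover, $L\rho\,\eta_T\le\rho/(1+\rho)^2\le\frac14$, so $c_T\ge\frac34\eta_T$. By Lemma~\ref{lem:steps} and Proposition~\ref{prop:main},
\[
\sum_{t=1}^T\E\norm{\nabla_t}^2\le\frac{4}{3\eta_T}\,(2\Delta+3M\ell)
\le\Bigl(\frac83\,\Delta+4M\ell\Bigr)\bigl(L(1+\rho)^2+\sigma\sqrt T\bigr)~,
\]
where the last step uses $K\alpha\le\sigma$. Dividing by $T$ completes the proof.
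\end{proof}

\subsection{Proof of Lemma~\ref{lem:steps}}
\label{sec:proof_lemma}

\begin{proof}
The first two claims are clear from \eqref{eq:eta}. With $\delta:=\sqrt{t+1}-\sqrt t$, condition \eqref{eq:slow} divided by $L$ is
\[
\alpha(1+\rho)\cdot2\delta t+\alpha\cdot2\delta(\rho+\rho^2)\;\le\;\alpha(1+\rho)\sqrt t+(1+\rho^2)~.
\]
We compare the two sides term by term. Expanding $(\sqrt t+\delta)^2=t+1$ gives $2\delta\sqrt t=1-\delta^2$. Hence $2\delta t\le\sqrt t$, which settles the first term. For the second, we use $\alpha\le1$ and $2\delta\le1-\delta^2$:
\[
\alpha\cdot2\delta(\rho+\rho^2)\le2\delta\rho+2\delta\rho^2\le(1+\delta^2\rho^2)+(1-\delta^2)\rho^2=1+\rho^2~.\qedhere
\]
\end{proof}

\end{document}
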